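\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{hyp}[theo]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\pG}{\mathbb{G}}
\newcommand{\bb}{\beta_{SNR}}
\newcommand{\bc}{\beta_{S}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\by}{{\bm{y}}}
\newcommand{\br}{{\bm{r}}}
\newcommand{\bl}{{\bm{\lambda}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\pp}{\mathsf{p}}
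\newcommand{\out}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title[Rank-one estimation with unbounded mismatched priors]{Estimating rank-one matrices with unbounded mismatched priors: Large Deviations, Localization and the Threshold for Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an almost sure large deviation principle for the overlaps in mismatched rank-one matrix estimation with unbounded priors. Gaussian and heavy-tailed priors are allowed, as are non-smooth likelihoods. The rate function is in general not the universal one obtained by Guionnet, Ko, Krzakala and Zdeborov\'a for compactly supported priors. It contains a further optimization over coordinates of sizes $N^{1/4}$ and $N^{1/2}$, and it depends on the likelihood far from the origin. We deduce that, among priors with regular tails, universality holds if and only if the tails are lighter than every Gaussian. For all other such priors it fails even for the free energy. For instance, with a Gaussian prior, the absolute value loss and contaminated Gaussian noise, the posterior can localize.
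\end{abstract}

\maketitle

\section{Introduction}

In rank-one matrix estimation, a vector $\bx^0\in\R^N$ has to be recovered from independent noisy measurements $Y_{ij}$ of the products $x_i^0x_j^0/\sqrt N$. A statistician who knows neither the law of the signal nor that of the noise chooses a prior $\pP_X$ and a log-likelihood $g(y,w)$, and samples $\bx$ from the resulting mismatched posterior. The quality of the sample is measured by the overlaps $R_{1,1}=|\bx|^2/N$ and $R_{1,0}=\bx\cdot\bx^0/N$.

Guionnet, Ko, Krzakala and Zdeborov\'a \cite{GKKZ} proved an almost sure large deviation principle for these overlaps, with a rate function of Parisi type. They also showed that the rate function is \emph{universal}, in line with the predictions of \cite{LKZ}: the channel and the likelihood enter only through three numbers $\bar\beta=(\beta,\bb,\bc)$. Their signal and prior are compactly supported. Thus $x_ix_j/\sqrt N$ is uniformly small, and $g$ can be expanded at $w=0$.

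This assumption excludes the most common priors, such as the Gaussian, Gauss--Bernoulli and Laplace laws. Under these laws a coordinate of size $\sqrt N$ has probability at least $e^{-O(N)}$, and it changes the log-likelihood by an amount of order $N$ which no expansion at $w=0$ can detect. We show that the answer is then different, and we compute it. Our results are the following.

\begin{itemize}
\item Theorem~\ref{thm:ldp} gives the free energy and an almost sure large deviation principle for the overlaps, jointly with the largest coordinates of $\bx/\sqrt N$. The signal needs only a second moment, the prior may have no moments, and $g$ need not be differentiable. Coordinates of order $N^{1/2}$ act on the others through a non-Gaussian random potential. Coordinates of order $N^{1/4}$ act through a Gaussian field, but interact with each other through the whole mean log-likelihood.
\item Theorem~\ref{thm:threshold} locates the threshold for universality. The formula of \cite{GKKZ} remains valid if the tails of the prior are lighter than every Gaussian. For any other prior with regular tails it is wrong in every model with $\bc<0$, and the free energy cannot even be bounded in terms of $\bar\beta$.
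\item Theorem~\ref{thm:lad} shows that this happens for a standard robust procedure. With the absolute value loss and contaminated Gaussian noise, a typical posterior sample has a coordinate of order $\sqrt N$. By Theorem~\ref{thm:bayes}, the failure for the free energy is caused by the mismatch: the Bayes-optimal free energy is always universal.
\end{itemize}

The closest works that followed \cite{GKKZ} are these. Grant, Jagannath and Ko \cite{GJK} treat zero temperature and non-centered scores, on a compact parameter set. Chen and Issa \cite{CI} prove the large deviation principle for convex Gaussian models with bounded vector spins and a general Mattis interaction. Their theorem is the spin glass input of our proof. Zou and Reeves \cite{ZR} extend Gaussian comparison to posterior observables. Earlier, Camilli, Contucci and Mingione \cite{CCM} solved a Gaussian model with Rademacher prior, and Pourkamali and Macris \cite{PM} used spherical integrals when prior, noise and likelihood are all Gaussian. In the Bayes-optimal case, channel universality is due to \cite{KXZ}, and the Gaussian channel is solved under a second moment assumption in \cite{LM}. All the limit formulas in these works are those of Gaussian models. To our knowledge, no non-universal rate function for this problem was known, nor the threshold at which universality stops.

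The mechanism has a counterpart in random matrix theory. Augeri, Guionnet and Husson \cite{AGH}, and Cook, Ducatez and Guionnet \cite{CDG}, showed that the large deviations of the top eigenvalue of a sub-Gaussian Wigner matrix cease to be universal when the eigenvector localizes. The scales $N^{1/4}$ and $N^{1/2}$, the freezing of a localized part of small entropy, and the optimization over $\ell^2$ all appear there, and we borrow these ideas. Those results concern atypical matrices and annealed spherical integrals. Here the data are typical, and the delocalized part is a quenched spin glass. Localized optimizers and the truncation of unbounded spins also occur in the work of Chen and Sen \cite{CS}.

Section~\ref{sec:setting} contains the statements, examples and an outline. Sections~\ref{sec:parisi} and~\ref{sec:univ} deal with the bounded coordinates. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and the theorems in Sections~\ref{sec:proofldp} and~\ref{sec:threshold}.

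\section{Setting and main theorems}\label{sec:setting}

Let $x_1^0,x_2^0,\dots$ be i.i.d.\ with law $\pP_0$. For $\bx\in\R^N$ and $1\le i<j\le N$, put
\[
v_{ij}=\frac{x_i^0x_j^0}{\sqrt N},\qquad w_{ij}=w_{ij}(\bx)=\frac{x_ix_j}{\sqrt N}.
\]
Given the signal, the $Y_{ij}$ are independent with laws $\pP_\out(\cdot\,|\,v_{ij})$. The dependence between different values of $N$ is arbitrary. Let $g(y,w)$ be measurable, and continuous in $w$. With $h(y,w)=g(y,w)-g(y,0)$, define
\[
H_N(\bx)=\sum_{i<j}h(Y_{ij},w_{ij}),\qquad Z_N(A)=\int_Ae^{H_N(\bx)}\,d\pP_X^{\otimes N}(\bx),\qquad \pG_N(A)=\frac{Z_N(A)}{Z_N},
\]
where $Z_N=Z_N(\R^N)$. We write $R(\bx)=(R_{1,1},R_{1,0})$, and $|\cdot|$ is the Euclidean norm.

\subsection{Main results}

The first hypothesis replaces compactness of the supports.

\begin{hyp}[Regular Tails]\label{hyp:tail}
The second moment $\rho=\int x^2\,d\pP_0$ is finite. There are $c_+,c_-\in[0,\infty]$ such that, for every $\delta>0$,
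\[
\lim_{t\to\infty}t^{-2}\log\pP_X\big(t\le\pm x\le(1+\delta)t\big)=-c_\pm .
\]
\end{hyp}

Let $Y_v$ have law $\pP_\out(\cdot\,|\,v)$. We assume that $h(Y_v,w)$ is integrable, and set
\[
m(v,w)=\E h(Y_v,w),\qquad \xi_v(w)=h(Y_v,w)-m(v,w).
\]
A process $\xi$ indexed by a subset of $\R^d$ is called \emph{$K$-sub-Gaussian} if it has continuous paths and $\E e^{t(\xi(w)-\xi(w'))}\le e^{K^2t^2|w-w'|^2/2}$ for all $t\in\R$ and all $w,w'$.

\begin{hyp}[Regularity]\label{hyp:reg}
There is $K<\infty$ such that the following hold.
\begin{enumerate}
\item For every $v$, the process $\xi_v$ is $K$-sub-Gaussian.
\item We have $m(0,w)=\frac12w^2\psi(w)$ with $\psi:[-\infty,\infty]\to\R$ continuous. We put $\bc=\psi(0)$.
\item The difference $m(v,w)-m(0,w)$ is at most $K|vw|$ in absolute value, and equals $(\bb+o(1))vw$ as $(v,w)\to0$, for some $\bb\in\R$.
\item As $w\to0$, $\xi_0(w)/w$ converges in $L^2$ to some $\dot\xi$. We put $\beta=\|\dot\xi\|_{L^2}$. One can couple $Y_v$ and $Y_0$ so that $\sup_{w\ne0}\|\xi_v(w)-\xi_0(w)\|_{L^2}/|w|\to0$ as $v\to0$.
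\end{enumerate}
\end{hyp}

For smooth models, $\bar\beta=(\beta,\bb,\bc)$ are the parameters of \cite{GKKZ}. The last hypothesis is used only for exponential tightness. It is a variant of the central condition of learning theory \cite{EGMRW}.

\begin{hyp}[Confinement]\label{hyp:conf}
For some $\theta,\alpha\in(0,1]$ and $K<\infty$, one of the following holds.
\begin{enumerate}
\item $\pP_X$ has compact support.
\item $\min(c_+,c_-)>0$, and $\log\E e^{\theta h(Y_v,w)}\le Kv^2$ for all $v,w$.
\item $\pP_X([-t,t])\le Kt^\alpha$ for all $t>0$, and for all $v,w$,
\begin{equation}\label{eq:coercive}
\log\E e^{\theta h(Y_v,w)}\le Kv^2-K^{-1}\phi(w),\qquad \phi(w)=\min(w^2,|w|^\alpha).
\end{equation}
\end{enumerate}
\end{hyp}

We now describe the limit, starting with the Parisi functional in a random potential. Let $U$ be a random continuous function on $\R$, independent of $x^0\sim\pP_0$, such that
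\begin{equation}\label{eq:U}
\E\sup_{|x|\le L}|U(x)|<\infty\ \text{ for all }L,\qquad \E e^{U(x)}\le e^{C_Ux^2}\ \text{ for all }x,
\end{equation}
for some $C_U\ge0$. Take $0<\zeta_0<\dots<\zeta_{r-1}<1$ and $0=Q_0\le\dots\le Q_r$, and independent centered Gaussians $z_k$ of variance $Q_k-Q_{k-1}$. For $\lambda,\mu\in\R$, let
\begin{equation}\label{eq:rec}
X_r=\log\int e^{\beta x\sum_kz_k+\lambda x^2+\mu xx^0+U(x)}\,d\pP_X(x),\qquad X_k=\frac1{\zeta_k}\log\E_{z_{k+1}}e^{\zeta_kX_{k+1}}.
\end{equation}
The average $\E X_0$ over $(x^0,U)$ belongs to $(-\infty,\infty]$. For $s\ge0$ and $M\in\R$, set
\begin{equation}\label{eq:p}
\pp(s,M;U)=\inf_{\lambda,\mu,r,\zeta,Q:\,Q_r=s}\Big(\E X_0-\lambda s-\mu M-\frac{\beta^2}4\sum_{k=0}^{r-1}\zeta_k(Q_{k+1}^2-Q_k^2)\Big).
\end{equation}
The universal functional of \cite{GKKZ}, with each multiplier paired with the overlap that it tilts, is
\[
\varphi_{\bar\beta}(S,M)=\pp(S,M;0)+\frac{\bb}2M^2+\frac{\bc}4S^2 .
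\]

Let $\cA$ be the set of square summable sequences $a=(a_k)_{k\in\Z\setminus\{0\}}$ with $a_1\ge a_2\ge\dots\ge0$ and $a_{-1}\le a_{-2}\le\dots\le0$, equipped with the norm $\|\cdot\|_\infty$. Let $a(\bx)\in\cA$ list the positive and the negative coordinates of $\bx/\sqrt N$, completed by zeros. We study
\[
\Gamma_N(\bx)=(R_{1,1},R_{1,0},a(\bx))\in\cS:=\{(S,M,a)\in\R^2\times\cA:\ \|a\|_2^2\le S\}.
\]
Since $|a_k|\le\|a\|_2/\sqrt{|k|}$, closed subsets of $\cS$ on which $S$ and $M$ are bounded are compact.

Coordinates with $1\ll|x_i|\ll\sqrt N$ are described by a finite measure $\nu$ on $\R\setminus\{0\}$, which plays the role of $N^{-1}\sum x_i^2\delta_{x_i/N^{1/4}}$. Put
\begin{equation}\label{eq:masses}
\kappa_\pm=\nu(\{u:\pm u>0\}),\qquad \kappa=\kappa_++\kappa_-,\qquad \tau_\pm=\kappa_\pm+\sum_{\pm k>0}a_k^2 .
\end{equation}
The large coordinates create the potential
\begin{equation}\label{eq:Uak}
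U_{a,\kappa}(x)=\sum_kh(Y^k,a_kx)+\beta\sqrt\kappa\,zx+\frac{\bc}2\kappa x^2 ,
\end{equation}
where the $Y^k\sim\pP_\out(\cdot\,|\,0)$ and $z\sim N(0,1)$ are independent. We check in Section~\ref{sec:univ} that the series converges and that \eqref{eq:U} holds. The energy of the large coordinates among themselves is
\[
\cD(a,\nu)=\frac14\iint\psi(uu')\,d\nu_a(u)\,d\nu_a(u')-\frac{\psi(+\infty)}4\sum_ka_k^4,\qquad
\nu_a=\nu+\sum_{k>0}a_k^2\delta_{+\infty}+\sum_{k<0}a_k^2\delta_{-\infty}.
\]
With the convention $\infty\cdot0=0$, define on $\cS$
\begin{equation}\label{eq:Psi}
\Psi(S,M,a)=\sup_\nu\Big(\pp(s,M;U_{a,\kappa})+\frac{\bb}2M^2+\frac{\bc}4s^2+\cD(a,\nu)-c_+\tau_+-c_-\tau_-\Big),
\end{equation}
where $s=S-\tau_+-\tau_-$ and the supremum is over all $\nu$ with $s\ge0$. Finally, let
\[
\Phi(S,M)=\sup_{a:\,\|a\|_2^2\le S}\Psi(S,M,a).
\]
The choice $a=0$, $\nu=0$ shows that $\Phi\ge\varphi_{\bar\beta}$.

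\begin{theo}[Quenched Large Deviations]\label{thm:ldp}
Assume Hypotheses~\ref{hyp:tail} and~\ref{hyp:reg}. Then $\Psi:\cS\to[-\infty,\infty)$ is upper semicontinuous. Almost surely, for all compact $F\subset\cS$ and all open $O\subset\cS$,
\begin{equation}\label{eq:weak}
\limsup_{N\to\infty}\frac1N\log Z_N(\Gamma_N\in F)\le\sup_F\Psi,\qquad
\liminf_{N\to\infty}\frac1N\log Z_N(\Gamma_N\in O)\ge\sup_O\Psi .
\end{equation}
If Hypothesis~\ref{hyp:conf} also holds, then almost surely:
\begin{itemize}
\item $N^{-1}\log Z_N$ converges to $\sup\Psi=\sup\Phi\in\R$;
\item the law of $\Gamma_N$ under $\pG_N$ satisfies a large deviation principle with speed $N$ and good rate function $\sup\Psi-\Psi$;
\item the law of $(R_{1,1},R_{1,0})$ under $\pG_N$ satisfies a large deviation principle with speed $N$ and good rate function $\sup\Phi-\Phi$.
\end{itemize}
\end{theo}

Let $Z_N^{\bar\beta}$ be the partition function, with the same signal and prior, of the Gaussian model of \cite{GKKZ},
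\[
H_N^{\bar\beta}(\bx)=\sum_{i<j}\Big(\beta W_{ij}w_{ij}+\bb v_{ij}w_{ij}+\frac{\bc}2w_{ij}^2\Big),\qquad W_{ij}\ \text{i.i.d.}\ N(0,1).
\]

\begin{theo}[Threshold for Universality]\label{thm:threshold}
Assume Hypothesis~\ref{hyp:tail}.
\begin{enumerate}
\item If $c_+=c_-=\infty$, then $\Phi=\varphi_{\bar\beta}$ for every model satisfying Hypothesis~\ref{hyp:reg}.
\item If $\min(c_+,c_-)<\infty$, then for every model satisfying Hypothesis~\ref{hyp:reg} with $\bc<0$,
\[
\limsup_{S\to\infty}\frac1S\sup_M\Phi(S,M)>-\infty,\qquad \lim_{S\to\infty}\frac1S\sup_M\varphi_{\bar\beta}(S,M)=-\infty .
\]
\item Let $\min(c_+,c_-)<\infty$ and $\beta>0>\bc$. Then $\limsup_NN^{-1}\log Z_N^{\bar\beta}$ is almost surely bounded by a constant. Yet for every $E\in\R$ there is a model with parameters $\bar\beta$, with a Gaussian channel and a smooth $g$, which satisfies Hypothesis~\ref{hyp:reg} and \eqref{eq:coercive}, and for which $\liminf_NN^{-1}\log Z_N\ge\sup\Phi\ge E$ almost surely.
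\end{enumerate}
In particular, $\sup\Phi$ is determined by $\bar\beta$ if and only if $c_+=c_-=\infty$.
\end{theo}

\begin{theo}[Localization for the Absolute Value Loss]\label{thm:lad}
Assume Hypothesis~\ref{hyp:tail} with $\min(c_+,c_-)<\infty$, and fix $\omega\in(0,1)$. Let
\[
\pP_\out(\cdot\,|\,v)=(1-\omega)N(v,1)+\omega N(v,\sigma^2),\qquad g(y,w)=-\gamma|y-w| .
\]
If $\sigma$ and $\gamma$ are large enough, then almost surely
\[
\liminf_{N\to\infty}\frac1N\log Z_N\ge1+\limsup_{N\to\infty}\frac1N\log Z_N^{\bar\beta}.
\]
If moreover $\min(c_+,c_-)>0$ or $\pP_X$ has a bounded density, there is $\delta>0$ such that, almost surely for all large $N$,
\[
\pG_N\big(\max_i|x_i|\le\delta\sqrt N\big)\le e^{-\delta N}.
\]
\end{theo}

\begin{theo}[The Bayes-Optimal Case]\label{thm:bayes}
Assume Hypotheses~\ref{hyp:tail} and~\ref{hyp:reg}. Suppose that $\pP_X=\pP_0$ and that $e^{g(\cdot,w)}$ is the density of $\pP_\out(\cdot\,|\,w)$ with respect to a fixed measure. Then $N^{-1}\log Z_N\to\sup\varphi_{\bar\beta}=\sup\Phi$ almost surely.
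\end{theo}

\subsection{Examples}\label{sec:examples}

\subsubsection{Priors}
Compactly supported laws, and densities proportional to $e^{-|x|^p}$ with $p>2$, have $c_\pm=\infty$. Gaussian and Gauss--Bernoulli laws have $0<c_\pm<\infty$. Laplace, Student and Cauchy laws have $c_\pm=0$ and bounded densities. For all these priors, \eqref{eq:coercive} implies Hypothesis~\ref{hyp:conf}. For a heavy-tailed prior with an atom at zero, Theorem~\ref{thm:ldp} gives only \eqref{eq:weak}.

\subsubsection{Quadratic likelihoods}\label{ex:quad}
Let $Y_v=\bb v+\beta W$, with $W$ centered, sub-Gaussian and of variance one, and let $g(y,w)=yw+\bc w^2/2$. Then $\xi_v(w)=\beta Ww$, and Hypothesis~\ref{hyp:reg} holds with $\psi\equiv\bc$. Gaussian $W$ gives $H_N^{\bar\beta}$, so Theorem~\ref{thm:ldp} contains the large deviation principle \cite[Theorem~2.7]{GKKZ}. Under Hypothesis~\ref{hyp:reg} we always have
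\[
\log\E e^{\theta h(Y_v,w)}\le\tfrac12\theta w^2\psi(w)+\theta K|vw|+\tfrac12\theta^2K^2w^2 .
\]
Hence \eqref{eq:coercive} holds for small $\theta$ whenever $\sup\psi<0$.

\subsubsection{Lipschitz likelihoods}\label{ex:lip}
Suppose that the channel has densities $f_v$ and that $v\mapsto f_v$ is differentiable in $L^1$ at $0$, with derivative $\dot f$. Let $g(y,\cdot)$ be Lipschitz uniformly in $y$, and differentiable at $0$ for almost every $y$. Assume that $m(0,w)/w^2$ has a finite limit at $0$. Then Hypothesis~\ref{hyp:reg} holds. Item (1) is Hoeffding's lemma, and (2) holds with $\psi(\pm\infty)=0$. Item (3) follows from $\|f_v-f_0\|_{L^1}\le C|v|$ and dominated convergence, with $\bb=\int\partial_wg(\cdot,0)\dot f$. For (4), use dominated convergence and a maximal coupling.

This class contains the absolute value and Huber losses, for smooth symmetric noise such as a Gaussian mixture. It also contains the likelihoods of \cite[Hypotheses~2.2 and~2.3]{GKKZ} once they are frozen outside $|w|\le1$, which has no effect when the prior is compactly supported and $N$ is large. As in \cite{GKKZ}, the diagonal of $Y$ is not observed. In this class it would contribute only $O(\sqrt NR_{1,1})$ to $H_N$, so the effects above do not come from its absence.

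\subsubsection{Outline of the Paper}
We split a configuration into a bulk $|x_i|\le L$, a sparse part $|x_i|>L'$, and a remainder. The level $L$ is chosen so that the remainder has small norm. Then $L'$ is taken so large that the entropy of the sparse part is negligible, compared with the concentration of the bulk free energy. The sparse part can thus be frozen, and Section~\ref{sec:univ} shows that the bulk is then a Sherrington--Kirkpatrick model in the potential \eqref{eq:Uak}. Section~\ref{sec:parisi} evaluates this model and removes the cutoff $L$. No single choice of $L$ and $L'$ suits all configurations, so the upper bound is proved locally in a space which records the mass above every level. The lower bound plants coordinates at the two scales $N^{1/4}$ and $N^{1/2}$.

\section{The Parisi functional in a random potential}\label{sec:parisi}

Fix $U$ satisfying \eqref{eq:U}. Let $P_L$ be the restriction of $\pP_X$ to $[-L,L]$. We fix $L_0\ge1$ with $P_{L_0}\ne0$, and always take $L\in[L_0,\infty]$.

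It is convenient to release the constraint $Q_r=s$ by a self-overlap correction, as in \cite{MP,CI}. Encode $(\zeta,Q)$, with $Q_r$ arbitrary, by the step function $q$ on $[0,1)$ equal to $Q_k$ on $[\zeta_{k-1},\zeta_k)$, where $\zeta_{-1}=0$ and $\zeta_r=1$. Let $\cX_L(q,\lambda,\mu)$ be $\E X_0$, computed from \eqref{eq:rec} with $P_L$ in place of $\pP_X$ and $\lambda-\beta^2Q_r/2$ in place of $\lambda$. It depends on $(\zeta,Q)$ only through $q$. Writing $\bl=(\lambda,\mu)$ and $\br=(s,M)\in\R^2$, set
\begin{equation}\label{eq:PL}
\cP_L(\bl)=\inf_q\Big(\cX_L(q,\bl)+\frac{\beta^2}4\|q\|_2^2\Big),\qquad \pp_L(\br)=\frac{\beta^2s^2}4-\cP_L^*(\br),
\end{equation}
where $\cP^*(\br)=\sup_\bl(\bl\cdot\br-\cP(\bl))$. By monotone convergence, $\cX_L\uparrow\cX_\infty$. In particular $\pp_L\le\pp_\infty$. For finite $L$, the function $\cX_L$ is $L^2$-Lipschitz in $\lambda$ and $L\sqrt\rho$-Lipschitz in $\mu$.

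\begin{lem}[Basic Properties]\label{lem:basic}
Let $L\in[L_0,\infty]$.
\begin{enumerate}
\item For all $q,q'$, we have $\cX_L\big(q',\lambda-\frac{\beta^2}2\|q-q'\|_1,\mu\big)\le\cX_L(q,\lambda,\mu)$.
\item For $s\ge0$, we have $\pp_\infty(s,M)=\pp(s,M;U)$.
\item We have $-\cP_L^*(s,M)\le C_Us$. Moreover $\pp_L(s,M)=-\infty$ unless $0\le s\le L^2$ and $M^2\le\rho s$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) It suffices to take $L<\infty$ and a common sequence $\zeta$ for $q$ and $q'$. We condition on $(x^0,U)$ and use the classical formulas for the derivatives of the recursion; see \cite[Chapter~14]{Tal}. View $X_k$ as a smooth function of $z_1+\dots+z_k$. Let $\E'$ be the expectation over the $z_k$ with density $\prod_{k<r}e^{\zeta_k(X_{k+1}-X_k)}$, and let $\langle\cdot\rangle$ be the average in $x$ defined by $X_r$. Differentiating \eqref{eq:rec} shows that $\partial_\lambda X_0=\E'\langle x^2\rangle$, and that $(X_k')$ is an $\E'$-martingale with $X_r'=\beta\langle x\rangle$. By the heat equation,
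\[
2\,\frac{\partial X_0}{\partial\Var(z_{k+1})}=\E'\big[X_k''+\zeta_k(X_k')^2\big]=\E'\big[X_{k+1}''+\zeta_k(X_{k+1}')^2\big].
\]
The shift of $\lambda$ contributes $-\frac12\beta^2\E'\langle x^2\rangle=-\frac12\E'[X_r''+(X_r')^2]$ to the derivative in $Q_r$. Therefore, for $1\le k\le r$,
\[
\partial_{Q_k}X_0=-\tfrac12(\zeta_k-\zeta_{k-1})\E'(X_k')^2,\qquad\text{so}\qquad|\partial_{Q_k}X_0|\le\tfrac{\beta^2}2(\zeta_k-\zeta_{k-1})\,\partial_\lambda X_0
\]
by Jensen's inequality. Thus $X_0$ is non-increasing along the segment from $(q,\lambda)$ to $(q',\lambda-\frac{\beta^2}2\|q-q'\|_1)$.

(2) We have $\|q\|_2^2=Q_r^2-\sum_{k<r}\zeta_k(Q_{k+1}^2-Q_k^2)$. After shifting $\lambda$, formula \eqref{eq:p} is therefore the infimum of
\begin{equation}\label{eq:relaxed}
\cX_\infty(q,\bl)+\frac{\beta^2}4\big(s^2+\|q\|_2^2\big)-\bl\cdot\br
\end{equation}
under the constraint $Q_r=s$, while $\pp_\infty$ is its unconstrained infimum. Given $q$, let $q'=q\wedge s$ on $[0,1-\eps)$ and $q'=s$ on $[1-\eps,1)$. Since $(q\wedge s)^2+2s(q-s)_+\le q^2$,
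\[
\|q'\|_2^2+2s\|q-q'\|_1\le\|q\|_2^2+3\eps s^2 .
\]
By (1), replacing $(q,\lambda)$ by $(q',\lambda-\frac{\beta^2}2\|q-q'\|_1)$ increases \eqref{eq:relaxed} by at most $\beta^2s^2\eps$. Let $\eps\to0$.

(3) Take $q=0$ and $t>0$. Using $\mu xx^0-tx^2\le(\mu x^0)^2/4t$, Jensen's inequality and \eqref{eq:U}, we get $\cP_L(-C_U-t,\mu)\le\mu^2\rho/4t$. Hence
\[
-\cP_L^*(s,M)\le C_Us+\inf_{t>0,\,\mu}\Big(ts+\frac{\mu^2\rho}{4t}-\mu M\Big).
\]
The infimum is $0$ if $s\ge0$ and $M^2\le\rho s$, and is $-\infty$ otherwise. If $s>L^2$, let $\lambda\to+\infty$ and use the Lipschitz bound.
\end{proof}

We use the following form of the Parisi formula. Let $H_n^{SK}(\bx)=\beta n^{-1/2}\sum_{i<j\le n}W_{ij}x_ix_j$.

\begin{theo}[{Chen--Issa \cite[Theorem~1.2 and Lemma~2.2]{CI}}]\label{thm:CI}
Let $P\ne0$ be a finite measure on a compact interval. Let $\chi,\chi_1,\chi_2,\dots$ be i.i.d.\ with finitely many values, and let $f(x,\chi)\in\R^d$ be bounded and measurable. For $\bl\in\R^d$, define $\cP(\bl)$ as in \eqref{eq:PL}, with $P$ in place of $P_L$ and $\bl\cdot f(x,\chi)$ in place of $\lambda x^2+\mu xx^0+U(x)$. Then $\cP$ is finite and convex, and for every continuous $G:\R^d\to\R$,
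\[
\lim_{n\to\infty}\frac1n\E\log\int\exp\Big\{H_n^{SK}(\bx)-\frac{\beta^2|\bx|^4}{4n}+nG\Big(\frac1n\sum_{j}f(x_j,\chi_j)\Big)\Big\}dP^{\otimes n}=\sup(G-\cP^*).
\]
\end{theo}

In the notation of \cite{CI}, this is the case $D=1$, $\xi(r)=r^2/2$, $t=\beta^2/2$, $q=0$, after a rescaling of the spins and a change of sign. Their Hamiltonian has extra diagonal terms of bounded total variance, which do not affect the limit. Their functional is $L^1$-continuous in the path, so step paths suffice, and on step paths it is given by the recursion \cite[Theorem~2.9]{Pan}. If $P$ is carried by $\{0\}$, the statement is the law of large numbers.

We also need the following identity, valid for a finite convex function $\cP$ and $\ell>0$:
\begin{equation}\label{eq:dual}
\min_{|\bl|\le\ell}\big(\cP(\bl)-\bl\cdot\br\big)=\sup_{\br'}\big(-\cP^*(\br')-\ell|\br'-\br|\big).
\end{equation}
It follows from $\cP=\cP^{**}$ and the minimax theorem.

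\begin{prop}[Bounded Spins]\label{prop:bounded}
Let $L<\infty$. Then $\cP_L$ is finite and convex. Let $U_j$ be independent copies of $U$, and let $\bx^0\in\R^n$ be deterministic vectors whose empirical measures converge to $\pP_0$ in the Wasserstein distance $W_2$. For every locally Lipschitz $G:\R^2\to\R$,
\[
\lim_{n\to\infty}\frac1n\E\log\int\exp\Big\{H_n^{SK}(\bx)+\sum_jU_j(x_j)+nG(R(\bx))\Big\}dP_L^{\otimes n}=\sup(G+\pp_L).
\]
\end{prop}

\begin{proof}
Put $\tilde G(s,M)=G(s,M)+\beta^2s^2/4$. Both sides depend on $\tilde G$ only on a bounded set, so we may assume that $\tilde G$ is $\ell$-Lipschitz on $\R^2$.

Suppose first that $\chi=(x^0,U)$ takes finitely many values and that the signal is i.i.d. Apply Theorem~\ref{thm:CI} to $f=(x^2,xx^0,U(x))$ and to the function $\tilde G(\br)+r_3$ on $\R^3$. For fixed $\br$, the function $k(t)=\inf_{\bl\in\R^2}(\cP(\bl,t)-\bl\cdot\br)$ is either identically $-\infty$, or finite and convex. In both cases
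\[
\sup_{r_3}\Big(r_3+\inf_t\big(k(t)-tr_3\big)\Big)=k(1)=-\cP_L^*(\br).
\]
The limit is thus $\sup(\tilde G-\cP_L^*)=\sup(G+\pp_L)$. By \eqref{eq:dual}, it equals
\begin{equation}\label{eq:stable}
\sup_\br\Big(\tilde G(\br)+\min_{|\bl|\le\ell}\big(\cP_L(\bl)-\bl\cdot\br\big)\Big).
\end{equation}

In general, approximate $x^0$ in $L^1$, and $U$ in $L^1(C[-L,L])$, by variables with finitely many values, up to an error $\eps$. This changes $\cP_L(\lambda,\mu)$ by at most $(1+L|\mu|)\eps$. So $\cP_L$ is finite and convex, $\sup(G+\pp_L)$ is still given by \eqref{eq:stable}, and \eqref{eq:stable} changes by at most $(1+L\ell)\eps$. The expected free energy is invariant under permutations of the signal. It therefore changes by at most $\eps$ plus $L\ell$ times the expected $W_1$ distance between the empirical measures of the two signals. This distance is at most $\eps+o(1)$. Let $\eps\to0$.
\end{proof}

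\begin{lem}[Removing the Cutoff]\label{lem:trunc}
If $\pp_\infty(\br)>-\infty$ and $\eps>0$, there are $L<\infty$ and $\br'$ such that $|\br'-\br|\le\eps$ and $\pp_L(\br')\ge\pp_\infty(\br)-\eps$.
\end{lem}

\begin{proof}
Fix $\ell>C_U$, and let $E_L=\min_{|\bl|\le\ell}(\cP_L(\bl)-\bl\cdot\br)$. This increases with $L$ to a limit $E$. We claim that $E\ge-\cP_\infty^*(\br)$, and we may assume $E<\infty$.

For integer $L$, choose $q_L$ and $|\bl_L|\le\ell$ which attain $E_L$ up to $1/L$, with $q_L=0$ if $\beta=0$. By Lemma~\ref{lem:basic}(1),
\[
\cX_L(q_L,\bl_L)\ge\cX_{L_0}\big(0,\lambda_L-\tfrac{\beta^2}2\|q_L\|_1,\mu_L\big)\ge-C(1+\|q_L\|_1).
\]
So $\|q_L\|_2$ is bounded. By Helly's theorem and uniform integrability, we can pass to a subsequence along which $q_L$ converges in $L^1$, $\|q_L\|_2$ converges, and $\bl_L\to(\lambda,\mu)$. Given $\delta>0$, let $q$ be a term so far along the subsequence that $\|q-q_L\|_1\le\delta$ and $\|q\|_2^2\le\|q_L\|_2^2+\delta$ for all later $L$. For fixed $L_1$ and large $L$, Lemma~\ref{lem:basic}(1) gives
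\[
\cX_{L_1}(q,\lambda_L-\beta^2\delta/2,\mu_L)\le\cX_L(q_L,\bl_L).
\]
Let $L\to\infty$ and then $L_1\to\infty$. We obtain $-\cP_\infty^*(\br)\le E+\beta^2(1+s)\delta$, which proves the claim.

By \eqref{eq:dual}, for large $L$ there is $\br'$ with $-\cP_L^*(\br')-\ell|\br'-\br|\ge-\cP_\infty^*(\br)-\eps/2$. Lemma~\ref{lem:basic}(3) then gives $(\ell-C_U)|\br'-\br|\le C_Us+\cP_\infty^*(\br)+\eps/2$. It remains to take $\ell$ large.
\end{proof}

\section{Universality of the bulk}\label{sec:univ}

In Sections~\ref{sec:univ}--\ref{sec:proofldp} we assume Hypotheses~\ref{hyp:tail} and~\ref{hyp:reg}, and we condition on the signal. By the law of large numbers, we may assume that its empirical measure converges to $\pP_0$ in $W_2$. In particular,
\begin{equation}\label{eq:UI}
\max_{i\le N}|x_i^0|=o(\sqrt N),\qquad \lim_{\eta\to0}\limsup_{N\to\infty}\max_{|I|\le\eta N}\frac1N\sum_{i\in I}(x_i^0)^2=0 .
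\end{equation}
The word \emph{eventually} means almost surely for all large $N$. Put $\xi_{ij}(w)=h(Y_{ij},w)-m(v_{ij},w)$, and write $H_N=\Xi_N+B_N+D_N$, where
\[
\Xi_N=\sum_{i<j}\xi_{ij}(w_{ij}),\qquad B_N=\sum_{i<j}\big(m(v_{ij},w_{ij})-m(0,w_{ij})\big),\qquad D_N=\frac1{4N}\sum_{i\ne j}x_i^2x_j^2\psi(w_{ij}).
\]

\subsection{Uniform estimates}
We use the tail form of Dudley's inequality \cite[Theorem~8.1.6]{Ver}. If $\xi$ is $K$-sub-Gaussian on a set $T\subset\R^d$, then its oscillation $\osc_T\xi=\sup_T\xi-\inf_T\xi$ satisfies, with a universal $C$,
\begin{equation}\label{eq:dudley}
\pP\big(\osc_T\xi>CK\operatorname{diam}(T)(\sqrt d+u)\big)\le2e^{-u^2},\qquad u\ge0 .
\end{equation}
For independent copies $\xi^k$ of $\xi_0$ and a finite set $F$ of indices, this gives
\begin{equation}\label{eq:series}
\E\sup_{|x|\le L}\Big|\sum_{k\in F}\xi^k(a_kx)\Big|\le CKL\Big(\sum_{k\in F}a_k^2\Big)^{1/2}.
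\end{equation}
Also $|m(0,w)|\le\|\psi\|_\infty w^2/2$. So the series \eqref{eq:Uak} converges in $L^1(C[-L,L])$ for every $L$. By Fatou's lemma, $w\mapsto w\dot\xi$ is $K$-sub-Gaussian, and \eqref{eq:U} holds with $C_U=(K^2+\|\psi\|_\infty)(\tau_++\tau_-)/2$.

\begin{lem}[Continuity of the Noise]\label{lem:modulus}
Let $\xi_{ij}$ be any independent $K$-sub-Gaussian processes, and let $\Xi(\bx)=\sum_{i<j}\xi_{ij}(w_{ij})$. Then $\Xi$ is $K\sqrt{2S_0}$-sub-Gaussian on the ball $\{R_{1,1}\le S_0\}$. For $\eps\in(0,1]$, let $\Delta(\eps)$ be the supremum of $|\Xi(\bx)-\Xi(\bx')|/N$ over pairs in this ball with $|\bx-\bx'|\le\eps\sqrt N$. There is $C=C(K,S_0)$ such that
\[
\E\Delta(\eps)\le C\sqrt\eps,\qquad \pP\big(\Delta(\eps)>C\sqrt\eps\big)\le2e^{-N}.
\]
\end{lem}

\begin{proof}
On the ball, $\sum_{i<j}(w_{ij}(\bx)-w_{ij}(\bx'))^2\le2S_0|\bx-\bx'|^2$, which proves the first claim. Cover the ball by $(C/\eps)^N$ balls of radius $\eps\sqrt N$. Each pair under consideration lies in one of the doubled balls. By \eqref{eq:dudley} and a union bound, $\Delta(\eps)\le C\eps(\sqrt{\log(C/\eps)}+u/\sqrt N)$ with probability at least $1-2e^{-N-u^2}$. Both bounds follow.
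\end{proof}

\begin{lem}[The Signal Term]\label{lem:signal}
Uniformly on $\{R_{1,1}\le S_0\}$, we have $B_N=\frac12\bb NR_{1,0}^2+o(N)$.
\end{lem}

\begin{proof}
The set $I=\{i:\max(|x_i|,|x_i^0|)>N^{1/8}\}$ has $O(N^{3/4})$ elements. By \eqref{eq:UI} and the Cauchy--Schwarz inequality, the pairs meeting $I$ contribute $o(N)$ to the sum $\sum_{i<j}|v_{ij}w_{ij}|$, which is $O(N)$. For the other pairs, $|v_{ij}|,|w_{ij}|\le N^{-1/4}$. Hypothesis~\ref{hyp:reg}(3) gives $B_N=\bb\sum_{i<j}v_{ij}w_{ij}+o(N)$. The missing diagonal terms sum to at most $S_0\max_i(x_i^0)^2=o(N)$.
\end{proof}

\subsection{Freezing the large coordinates}
Fix $a\in\cA$ and $\kappa_\pm\ge0$, and define $\kappa,\tau_\pm$ by \eqref{eq:masses}. Let $U=U_{a,\kappa}$ and $\bar U=\E U$. Let $\cD^*$ be the supremum of $\cD(a,\nu)$ over the measures $\nu$ with masses $\kappa_\pm$. It is finite because $\psi$ is bounded.

Let $\cY_N(\eta)$ be the set of $\by\in\R^N$ such that
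\[
y_i=0\ \text{ or }\ |y_i|\ge1/\eta\ \text{ for each }i,\qquad \|a(\by)-a\|_\infty\le\eta,\qquad \Big|\frac1N\sum_{i:\,\pm y_i>0}y_i^2-\tau_\pm\Big|\le\eta .
\]
We write $I$ for the support of $\by$ and $J$ for its complement. For small $\eta$ we have $|I|\le\eta N$. Points of $[-L,L]^J$ are viewed as vectors of $\R^N$ which vanish on $I$. Define
\[
F_N^G(\by)=\frac1N\log\int\exp\Big\{\Xi_N(\by+\bx)+\sum_{j\in J}\bar U(x_j)+NG(R(\bx))\Big\}dP_L^{\otimes J}(\bx).
\]

\begin{prop}[The Bulk in a Frozen Environment]\label{prop:frozen}
Let $L<\infty$, let $G$ be locally Lipschitz, and let $\eps>0$. If $\eta$ is small enough, then eventually, for all $\by\in\cY_N(\eta)$ and $\bx\in[-L,L]^J$,
\begin{gather}
\Big|D_N(\by+\bx)-D_N(\by)-\sum_{j\in J}\bar U(x_j)-\frac{\bc}4NR_{1,1}(\bx)^2\Big|\le\eps N,\label{eq:fr1}\\
D_N(\by)\le(\cD^*+\eps)N,\label{eq:fr2}\\
\big|F_N^G(\by)-\sup(G+\pp_L)\big|\le\eps.\label{eq:fr3}
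\end{gather}
\end{prop}

\begin{proof}
Constants in this proof may depend on $a,\kappa,L,G$, but not on $\eta$ or $N$. Put $\bar x_i=|y_i|$ on $I$, $\bar x_i=L$ on $J$, and $\bar w_{ij}=\bar x_i\bar x_j/\sqrt N$. Then $|w_{ij}(\by+\bx)|\le\bar w_{ij}$ and $\sum_{i<j}\bar w_{ij}^2\le CN$.

In Steps 1--3 we prove \eqref{eq:fr1}, \eqref{eq:fr2}, and \eqref{eq:fr3} with $\E F_N^G$ in place of $F_N^G$. These statements are deterministic. It is therefore enough to prove them with $o(1)$ in place of $\eps$, along any sequence $N\to\infty$ and $\by=\by^N\in\cY_N(\eta_N)$ with $\eta_N\to0$.

Let $a^N$ be obtained from $a(\by)$ by erasing the entries with $|k|>1/\eta_N$. Then $a^N\to a$ in $\ell^2$. Let $I_1\subset I$ be the sites of the nonzero entries of $a^N$, and let $I_2=I\setminus I_1$. We have $\max_{I_2}|y_i|=o(\sqrt N)$, and the masses of
\[
\nu^N=\frac1N\sum_{i\in I_2}y_i^2\,\delta_{y_i/N^{1/4}}
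\]
on the two half-lines tend to $\kappa_\pm$. For pairs meeting $J$, the numbers $\bar w_{ij}$ are bounded. For those which also avoid $I_1$, they tend to zero uniformly.

\smallskip\noindent\emph{Step 1: The deterministic terms.}
Since $\psi$ is continuous at $0$, we have $D_N(\bx)=\frac14\bc NR_{1,1}(\bx)^2+o(N)$. Uniformly in $|x|\le L$,
\[
\sum_{i\in I}m\Big(0,\frac{y_ix}{\sqrt N}\Big)=\sum_km(0,a_k^Nx)+\frac{\bc}2\kappa x^2+o(1)=\bar U(x)+o(1).
\]
This proves \eqref{eq:fr1}.

The sites $i\in I_1$ with $|y_i|<\sqrt{\eta_NN}$ have $\sum y_i^2=o(N)$, because $a^N$ converges in $\ell^2$. For any other $i\in I_1$ and any $j\in I$, we have $|w_{ij}(\by)|\ge\eta_N^{-1/2}$. So in $D_N(\by)$ we can replace $\psi(w_{ij})$ by $\psi(\pm\infty)$, according to the sign of $y_iy_j$, for all pairs meeting $I_1$. Moreover $\sum_{I_2}y_i^4=o(N^2)$. Hence $D_N(\by)/N=\cD(a,\nu^N)+o(1)$. The measure $\nu^N$ is within $o(1)$ in total variation of a measure with masses exactly $\kappa_\pm$, and \eqref{eq:fr2} follows.

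\smallskip\noindent\emph{Step 2: Linearizing the noise.}
The terms of $\Xi_N(\by+\bx)$ with $i,j\in I$ are centered and do not depend on $\bx$. They do not contribute to $\E F_N^G$, and we discard them. Independently for each remaining pair, couple $\xi_{ij}$ with a copy $(\xi_{ij}^0,\dot\xi_{ij})$ of $(\xi_0,\dot\xi)$ as in Hypothesis~\ref{hyp:reg}(4). Put $\tilde\xi_{ij}(w)=\xi_{ij}^0(w)$ if the pair meets $I_1$, and $\tilde\xi_{ij}(w)=w\dot\xi_{ij}$ otherwise. The errors $e_{ij}=\xi_{ij}-\tilde\xi_{ij}$ are independent and $2K$-sub-Gaussian. We claim that
\begin{equation}\label{eq:linear}
\E\sup_{\bx\in[-L,L]^J}|\mathcal E(\bx)|=o(N),\qquad \mathcal E(\bx)=\sum e_{ij}\big(w_{ij}(\by+\bx)\big).
\end{equation}

By \eqref{eq:UI}, we can choose $b_N\to\infty$ with $b_N\max_i|x_i^0|=o(\sqrt N)$. If a pair contains some $j\in J$ with $|x_j^0|\le b_N$, then $v_{ij}=o(1)$. By Hypothesis~\ref{hyp:reg}(4), we then have $\|e_{ij}(w)\|_{L^2}\le o(1)\bar w_{ij}$ for $|w|\le\bar w_{ij}$, uniformly over such pairs. Only $o(N)$ sites have $|x_j^0|>b_N$, so the other pairs have $\sum\bar w_{ij}^2=o(N)$. For $|w|\le\bar w_{ij}\le C$ and $t\in\R$, the centered variable $V=e_{ij}(w)$ satisfies
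\[
\E e^{tV}\le1+t^2\|V\|_{L^2}\|Ve^{|tV|}\|_{L^2}\le1+C_t\,\bar w_{ij}\|V\|_{L^2}.
\]
Thus $\log\E e^{t\mathcal E(\bx)}=o(N)$ for each fixed $t$, uniformly in $\bx$. Take a $\delta\sqrt N$-net of $[-L,L]^J$ with at most $(C/\delta)^N$ points, and use Lemma~\ref{lem:modulus}. For $t>0$ this gives
\[
\limsup_N\frac1N\E\sup|\mathcal E|\le\frac{\log(C/\delta)}t+C\sqrt\delta .
\]
Letting $t\to\infty$ and then $\delta\to0$ proves \eqref{eq:linear}. So we may replace $\xi_{ij}$ by $\tilde\xi_{ij}$ in $\E F_N^G$.

\smallskip\noindent\emph{Step 3: Gaussian disorder.}
We replace the variables $\dot\xi_{ij}$, one at a time, by independent Gaussians $\beta W_{ij}$, as in \cite{CH}. The first two moments agree, and the third derivative of the log-partition function in the variable $(i,j)$ is at most $8\bar w_{ij}^3$ in absolute value. By Taylor's formula, the total error is at most $C\sum\bar w_{ij}^3=o(N)$, where the sum is over pairs meeting $J$ and avoiding $I_1$.

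Summing the Gaussian variables over $i\in I_2$, we are left with the exponent
\[
\frac\beta{\sqrt N}\sum_{i<j,\ i,j\in J}W_{ij}x_ix_j+\sum_{j\in J}U_j^N(x_j)+NG(R(\bx)).
\]
Here the $U_j^N$ are i.i.d., independent of the first sum, and distributed as
\[
U^N(x)=\sum_k\xi^k(a_k^Nx)+\beta\sqrt{\nu^N(\R)}\,zx+\bar U(x).
\]
We have $\E\sup_{|x|\le L}|U^N-U|\to0$. Indeed, each term converges by continuity of the paths and dominated convergence, and the tails are controlled by \eqref{eq:series}. Finally $|J|/N\to1$, and by \eqref{eq:UI} the empirical measure of $(x_j^0)_{j\in J}$ tends to $\pP_0$ in $W_2$. Replacing $N$ by $|J|$ in the normalizations costs $o(1)$, because $G$ is locally Lipschitz and $\E\|W\|_{op}=O(\sqrt N)$. Proposition~\ref{prop:bounded} now gives $\E F_N^G(\by)\to\sup(G+\pp_L)$.

\smallskip\noindent\emph{Step 4: Uniformity in $\by$.}
Fix $\by\in\cY_N(\eta)$ and reveal the $Y_{ij}$ one at a time. The martingale differences of $NF_N^G(\by)$ are bounded by $V_{ij}+\E V_{ij}$, where $V_{ij}=\sup_{|w|\le\bar w_{ij}}|\xi_{ij}(w)|$. By \eqref{eq:dudley}, their conditional Laplace transforms are at most $e^{Ct^2\bar w_{ij}^2}$. Hence, with $c>0$ independent of $\eta$,
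\[
\pP\big(|F_N^G(\by)-\E F_N^G(\by)|>\eps/3\big)\le2e^{-c\eps^2N}.
\]
For each support $I$, take a $\sqrt{\eta N}$-net of the elements of $\cY_N(\eta)$ with this support. The total number of points is at most $\sum_{k\le\eta N}\binom Nk(C/\sqrt\eta)^k$, which is less than $e^{c\eps^2N/2}$ if $\eta$ is small. By the Borel--Cantelli lemma, eventually $|F_N^G-\E F_N^G|\le\eps/3$ at all these points. By Lemma~\ref{lem:modulus}, eventually $|F_N^G(\by)-F_N^G(\by')|\le C\eta^{1/4}$ whenever $\by,\by'$ have the same support and $|\by-\by'|\le\sqrt{\eta N}$. Together with Step~3, this proves \eqref{eq:fr3}.
\end{proof}

\section{Weak large deviation upper bound}\label{sec:upper}

We record the mass of a configuration above every level. For $L\in\N$, let
\[
T_L^\pm(\bx)=\frac1N\sum_{i:\,\pm x_i>L}x_i^2,\qquad \hat\Gamma_N=\big(\Gamma_N,(T_L^\pm)_{L,\pm}\big).
\]
Then $\hat\Gamma_N$ takes values in the space $\hat\cS$ of all $(S,M,a,t)$ with $(S,M,a)\in\cS$ and $t\in[0,S]^{\N\times\{\pm\}}$, equipped with the product topology. The preimage in $\hat\cS$ of a compact subset of $\cS$ is compact.

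Call $(S,M,a,t)$ \emph{compatible} if $t_L^\pm$ is non-increasing in $L$, and its limits $\tau_\pm$ satisfy $\tau_\pm\ge\sum_{\pm k>0}a_k^2$ and $\tau_++\tau_-\le S$. At such a point, \eqref{eq:masses} determines $\kappa_\pm\ge0$, and we let $\hat\Psi$ be the supremum in \eqref{eq:Psi} over the measures with these masses. At other points we put $\hat\Psi=-\infty$. Thus $\hat\Psi(S,M,a,t)\le\Psi(S,M,a)$.

\begin{prop}[Local Upper Bound]\label{prop:upper}
Let $(S,M,a,t)\in\hat\cS$ and $E>\hat\Psi(S,M,a,t)$. This point has an open neighborhood $V$ such that eventually $Z_N(\hat\Gamma_N\in V)\le e^{NE}$.
\end{prop}

\begin{proof}
Every limit point of a sequence $\hat\Gamma_N(\bx^N)$ with $N\to\infty$ is compatible. So an incompatible point has a neighborhood which $\hat\Gamma_N$ avoids for all large $N$. Assume now that the point is compatible. Put $s=S-\tau_+-\tau_-$, $\br=(s,M)$ and $U=U_{a,\kappa}$.

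\smallskip\noindent\emph{Choice of the parameters.}
By Lemma~\ref{lem:basic}, we can choose $\bl$ and finite $c_\pm'\ge0$, with $c_\pm'<c_\pm$ unless $c_\pm=c_\pm'=0$, such that
\[
E':=\frac{\beta^2s^2}4+\cP_\infty(\bl)-\bl\cdot\br+E_0-c_+'\tau_+-c_-'\tau_-<E,\qquad E_0:=\frac{\bb}2M^2+\frac{\bc}4s^2+\cD^* .
\]
Let $c'(x)=c_\pm'$ according to the sign of $x$. By Hypothesis~\ref{hyp:tail}, the function $e^{c'(x)x^2}$ is $\pP_X$-integrable. For $\br'=(s',M')$, put $G(\br')=\bl\cdot(\br'-\br)-\beta^2(s'^2-s^2)/4$. Then $G(\br)=0$ and, for every $L$,
\begin{equation}\label{eq:Gbound}
\sup(G+\pp_L)\le\frac{\beta^2s^2}4+\cP_\infty(\bl)-\bl\cdot\br .
\end{equation}
Let $\eps\in(0,1/16)$. We choose in turn:
\begin{itemize}
\item an integer $L\ge L_0$ with $t_L^\pm<\tau_\pm+\eps$ and $P_L(\R)\ge e^{-\eps}$;
\item $\eta\le\eps$ so small that Proposition~\ref{prop:frozen} applies to $(L,G,\eps)$, and that the upper limit in \eqref{eq:UI} is less than $\eps$;
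\item an integer $L'>\max(L,1/\eta)$ with $t_{L'}^\pm<\tau_\pm+\eta$ and $\int_{|x|>L'}e^{c'(x)x^2}d\pP_X\le\eps$.
\end{itemize}
Let $V$ be the neighborhood for which $\hat\Gamma_N(\bx)\in V$ means
\[
|R(\bx)-(S,M)|<\eps,\qquad \|a(\bx)-a\|_\infty<\eta/2,\qquad T_L^\pm(\bx)<\tau_\pm+\eps,\qquad |T_{L'}^\pm(\bx)-\tau_\pm|<\eta .
\]
From now on, constants do not depend on $\eps,L,\eta,L'$.

\smallskip\noindent\emph{Removing the intermediate coordinates.}
Let $\hat\Gamma_N(\bx)\in V$, and put $y_i=x_i\mathbf 1_{|x_i|>L'}$. For large $N$ we have $\by\in\cY_N(\eta)$. Given any $\bx'\in[-L,L]^J$, define $\tilde\bx\in[-L,L]^J$ by $\tilde x_j=x_j$ if $|x_j|\le L$, and $\tilde x_j=x_j'$ otherwise. The modified coordinates satisfy $\sum x_j^2\le4\eps N$, and their absolute values decrease. Thus $\bx$ and $\by+\tilde\bx$ both lie in $\{R_{1,1}\le S+1\}$, and
\[
|\bx-\by-\tilde\bx|\le4\sqrt{\eps N},\qquad |D_N(\bx)-D_N(\by+\tilde\bx)|\le C\eps N,\qquad |R(\tilde\bx)-\br|\le C\sqrt\eps .
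\]
The second bound holds because $\psi$ is bounded, and the third uses the choice of $\eta$. We now combine Lemmas~\ref{lem:modulus} and~\ref{lem:signal} with \eqref{eq:fr1} and \eqref{eq:fr2}. Eventually, for all such $\bx$ and $\bx'$,
\begin{equation}\label{eq:pointwise}
H_N(\bx)\le\Xi_N(\by+\tilde\bx)+\sum_{j\in J}\bar U(\tilde x_j)+NG(R(\tilde\bx))+N(E_0+C\eps^{1/4}).
\end{equation}

\smallskip\noindent\emph{Integration.}
Let the $x_j'$ be independent with law $\bar P_L=P_L/P_L(\R)$. If $x_j$ has law $\pP_X$, then $\tilde x_j$ has law $\bar P_L\le e^\eps P_L$. Decompose the integral according to $I$. Integrate the exponential of \eqref{eq:pointwise} over $\bx'$ and $(x_j)_{j\in J}$, and use \eqref{eq:fr3}. This gives
\[
Z_N(\hat\Gamma_N\in V)\le e^{N(\sup(G+\pp_L)+E_0+C\eps^{1/4})}\sum_I\pP_X^{\otimes I}\big(\by\in\cY_N(\eta),\ |y_i|>L'\text{ for all }i\in I\big).
\]
By the exponential Markov inequality, the last sum is at most
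\[
e^{-N(c_+'(\tau_+-\eta)+c_-'(\tau_--\eta))}\Big(1+\int_{|x|>L'}e^{c'(x)x^2}d\pP_X\Big)^N .
\]
With \eqref{eq:Gbound}, we obtain $Z_N(\hat\Gamma_N\in V)\le e^{N(E'+C\eps^{1/4})}$. It remains to take $\eps$ small.
\end{proof}

\section{Large deviation lower bound}\label{sec:lower}

\begin{prop}[Lower Bound]\label{prop:lower}
Let $O\subset\cS$ be an open neighborhood of $(S,M,a)$. Then, almost surely, $\liminf_NN^{-1}\log Z_N(\Gamma_N\in O)\ge\Psi(S,M,a)$.
\end{prop}

\begin{proof}
Fix $\nu$ for which the expression in \eqref{eq:Psi} is finite. Put $\br=(s,M)$ and $U=U_{a,\kappa}$. Since $\psi$ is bounded and continuous, we may approximate $\nu$ by a finitely supported measure with the same masses $\kappa_\pm$. So assume that $\nu=\sum_l\nu_l\delta_{u_l}$ is a finite sum. Let $\eps\in(0,1)$, and take $L$ and $\br'$ from Lemma~\ref{lem:trunc}.

\smallskip\noindent\emph{The bulk.}
By Lemma~\ref{lem:basic}(3), $\sup\pp_L$ is finite. Choose $\ell$ with $\sup\pp_L-\ell\eps\le\pp_L(\br')-3$. Take $\eta\le\eps$ so small that the upper limit in \eqref{eq:UI} is less than $\eps$, and that Proposition~\ref{prop:frozen} applies to both $G=0$ and $G=-\ell|\cdot-\br'|$. For the second choice, the integral defining $F_N^G$ is at least $e^{N(\pp_L(\br')-\eps)}$. The part of it where $|R(\bx)-\br'|>\eps$ is at most $e^{N(F_N^0-\ell\eps)}\le e^{N(\pp_L(\br')-2)}$. Since $G\le0$, eventually, for all $\by\in\cY_N(\eta)$,
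\begin{equation}\label{eq:bulk}
\int_{|R(\bx)-\br'|\le\eps}\exp\Big\{\Xi_N(\by+\bx)+\sum_{j\in J}\bar U(x_j)\Big\}dP_L^{\otimes J}(\bx)\ge e^{N(\pp(s,M;U)-3\eps)} .
\end{equation}

\smallskip\noindent\emph{The large coordinates.}
Fix $n\in\N$ and $\delta>0$. Let $\mathcal Q_N$ be the set of vectors $\by$ supported on the following fixed sites:
\begin{itemize}
\item for each $|k|\le n$ with $a_k\ne0$, one site with $y_i\in a_k\sqrt N\,[1,1+\delta]$;
\item for each $l$, a group of $\lfloor\nu_l\sqrt N/u_l^2\rfloor$ sites with $y_i\in u_lN^{1/4}[1,1+\delta]$.
\end{itemize}
Hypothesis~\ref{hyp:tail} gives $\pP_X^{\otimes I}(\mathcal Q_N)\ge e^{-N(c_+\tau_++c_-\tau_-+o(1))}$. Between the groups $l$ and $l'$ we have $w_{ij}\in u_lu_{l'}[1,(1+\delta)^2]$. For pairs in $I$ containing a site of the first kind, $|w_{ij}|\to\infty$. So if $n$ is large and $\delta$ is small, then for all large $N$,
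\[
\mathcal Q_N\subset\cY_N(\eta),\qquad \inf_{\mathcal Q_N}D_N\ge N(\cD(a,\nu)-\eps).
\]

Let $\by\in\mathcal Q_N$, and let $\bx$ be as in \eqref{eq:bulk}. For large $N$, the point $\Gamma_N(\by+\bx)$ is within $C\sqrt\eps$ of $(S,M,a)$, with $C$ independent of $\eps$. It thus belongs to $O$ if $\eps$ is small. By Lemma~\ref{lem:signal} and \eqref{eq:fr1},
\[
H_N(\by+\bx)\ge\Xi_N(\by+\bx)+\sum_{j\in J}\bar U(x_j)+N\Big(\frac{\bb}2M^2+\frac{\bc}4s^2+\cD(a,\nu)-C\sqrt\eps\Big).
\]
Integrate over $\bx$ using \eqref{eq:bulk}, and then over $\by\in\mathcal Q_N$. Letting $\eps\to0$ and optimizing over $\nu$, both along sequences, completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:ldp}}\label{sec:proofldp}

\subsection{Quenched weak large deviation principle}
By Lemma~\ref{lem:basic}(3), $\Psi$ is bounded above on compact sets. Let $\Gamma\in\cS$ and $E>\Psi(\Gamma)$. The fiber of $\hat\cS$ over $\Gamma$ is compact, so it is covered by finitely many of the neighborhoods of Proposition~\ref{prop:upper}. Their union contains the preimage of a neighborhood $O$ of $\Gamma$, because preimages of compact sets are compact. Hence
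\begin{equation}\label{eq:local}
\limsup_{N\to\infty}\frac1N\log Z_N(\Gamma_N\in O)\le E\quad\text{almost surely.}
\end{equation}
By Proposition~\ref{prop:lower}, $\sup_O\Psi\le E$. So $\Psi$ is upper semicontinuous.

We can take $E$ rational and $O$ in a countable base of $\cS$. There is thus a single event of full probability on which all these bounds \eqref{eq:local} hold, together with the lower bound for every basic open set. Covering compact sets by finitely many neighborhoods gives \eqref{eq:weak}.

\subsection{Exponential tightness}

\begin{lem}[Exponential Tightness]\label{lem:tight}
Under Hypothesis~\ref{hyp:conf}, for every $E>0$ there is $S$ such that eventually $Z_N(R_{1,1}\ge S)\le e^{-NE}$.
\end{lem}

\begin{proof}
Case (1) of Hypothesis~\ref{hyp:conf} is trivial. In the other cases, let $\Omega_S=\{S\le R_{1,1}<2S\}$. We show that there are $C,c>0$ such that, for all large $N$ and all $S\ge1$,
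\begin{equation}\label{eq:fractional}
\E Z_N(\Omega_S)^{\theta/2}\le(CS^{-c})^N .
\end{equation}
The lemma follows by summing over dyadic shells, using the subadditivity of $t\mapsto t^{\theta/2}$, and applying Markov's inequality and the Borel--Cantelli lemma.

Partition $\Omega_S$ into the nonempty cells $\Omega_{S,\bm n}=\Omega_S\cap S^{-1/2}(\bm n+[0,1)^N)$, with $\bm n\in\Z^N$. Each has diameter at most $\sqrt{N/S}$, and $\Xi_N$ is $2K\sqrt S$-sub-Gaussian on it. By \eqref{eq:dudley}, $\E\exp(\theta\osc_{\Omega_{S,\bm n}}\Xi_N)\le C^N$, with $C$ independent of $S$. Choose $\bx^{\bm n}\in\Omega_{S,\bm n}$ which maximizes $\E H_N$ on the cell up to $1$. On the cell, $H_N\le H_N(\bx^{\bm n})+\osc\Xi_N+1$. By subadditivity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cells}
\E Z_N(\Omega_S)^{\theta/2}\le C^N\sum_{\bm n}\pP_X^{\otimes N}(\Omega_{S,\bm n})^{\theta/2}\big(\E e^{\theta H_N(\bx^{\bm n})}\big)^{1/2}.
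\end{equation}

In case (2), the last expectation is at most $C^N$, since $\sum v_{ij}^2\le CN$. There are at most $(CS)^N$ cells, and $\pP_X^{\otimes N}(\Omega_S)\le C^Ne^{-cSN}$. This gives \eqref{eq:fractional}.

In case (3), let $i_*$ be the index of a largest coordinate, in absolute value, of $\bx=\bx^{\bm n}$. For $j\ne i_*$ we have $\sum_{i\ne j}x_i^2\ge SN/2$. The function $t\mapsto\phi(\sqrt t)$ is concave and vanishes at $0$, so it is subadditive. Therefore
\[
\sum_{i\ne j}\phi(w_{ij})\ge\phi\big(|x_j|\sqrt{S/2}\big)\ge c|n_j|^\alpha-C .
\]
By \eqref{eq:coercive} and the bound on $\pP_X([-t,t])$, the term $\bm n$ in \eqref{eq:cells} is at most
\[
C^N\prod_{j\ne i_*}\Big(\frac{1+|n_j|}{\sqrt S}\Big)^{\alpha\theta/2}e^{-c|n_j|^\alpha}.
\]
There are $N$ choices of $i_*$ and at most $CS\sqrt N$ choices of $n_{i_*}$. Summing over the other $n_j\in\Z$ gives the bound $C^NS^{1-(N-1)\alpha\theta/4}$, and \eqref{eq:fractional} follows.
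\end{proof}

For large $N$, $\Gamma_N$ maps $\{R_{1,1}\le S\}$ into a fixed compact set, since $R_{1,0}^2\le(\rho+1)R_{1,1}$. By Lemma~\ref{lem:tight}, the upper bound in \eqref{eq:weak} extends to closed sets. By the same lemma and the lower bound, $\Psi(S,M,a)\to-\infty$ uniformly as $S\to\infty$. Also $\Psi=-\infty$ when $M^2>\rho S$. So the superlevel sets of $\Psi$ are compact.

Proposition~\ref{prop:bounded} with $G=0$, and Jensen's inequality in $W$, give for any $U$ and finite $L$
\begin{equation}\label{eq:jensen}
\sup\pp_L\ge\E\log\int e^{U(x)}dP_L(x).
\end{equation}
Taking $U=0$ shows that $\sup\Psi>-\infty$. Hence $N^{-1}\log Z_N\to\sup\Psi\in\R$, and the large deviation principle for $\Gamma_N$ follows by normalization. The statement for the overlaps is the contraction principle \cite[Theorem~4.2.1]{DZ}.\qed

\section{Proof of Theorems~\ref{thm:threshold}--\ref{thm:bayes} - The Threshold for Universality}\label{sec:threshold}

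\subsection{Two bounds}
The map $\bx\mapsto-\bx$ preserves $H_N$. So when $\min(c_+,c_-)<\infty$ we may assume that $c_+<\infty$. Then $\pP_X([t,2t])>0$ for all large $t$.

\begin{lem}[One Large Coordinate]\label{lem:hub}
Let $c_+<\infty$, $b>0$ and $L_0\le L<\infty$. Then
\[
\sup_{0\le s\le L^2,\,M}\Phi(s+b^2,M)\ge\E\log\int e^{h(Y_0,bx)}dP_L(x)-c_+b^2-\frac{|\bb|}2\rho L^2-\frac{|\bc|}4L^4 .
\]
\end{lem}

\begin{proof}
Take $\nu=0$, and let $a_1=b$ be the only nonzero entry of $a$. Then $\cD(a,\nu)=0$ and $U_{a,0}(x)=h(Y_0,bx)$. Apply \eqref{eq:jensen} and Lemma~\ref{lem:basic}.
\end{proof}

\begin{lem}[Upper Bounds in Terms of $\bar\beta$]\label{lem:ceiling}
Let $\bc<0$, and put $F_{\bar\beta}=(2\beta+|\bb|\rho/2)^2/|\bc|$.
\begin{enumerate}
\item Almost surely, $\limsup_NN^{-1}\log Z_N^{\bar\beta}\le F_{\bar\beta}$.
\item We have $\varphi_{\bar\beta}(S,M)\le(\beta+|\bb|\rho/2)S+\bc S^2/4$.
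\item If $\psi\le0$, then $\Psi(S,M,0)\le F_{\bar\beta}$ for all $S,M$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $I$ be a uniformly random subset of the sites, and let $|w|^2=\sum_{i<j}w_{ij}^2$. Then
\[
\sum_{i<j}W_{ij}w_{ij}=\frac2{\sqrt N}\,\E_I\sum_{i\in I,\,j\notin I}W_{ij}x_ix_j\le\frac{2\|W\|_{op}}{\sqrt N}\big(\E_I|\bx_I|^2|\bx_{I^c}|^2\big)^{1/2}=\sqrt2\,\|W\|_{op}|w| .
\]
So $H_N^{\bar\beta}\le(\sqrt2\beta\|W\|_{op}+|\bb||v|)|w|+\bc|w|^2/2$. Maximize over $|w|$, and use $\|W\|_{op}\le(2+o(1))\sqrt N$ and $|v|\le(\rho+o(1))\sqrt{N/2}$.

(2) and (3). In \eqref{eq:p} with $U=U_{0,\kappa}$, take $r=1$, $\mu=0$ and $\lambda=-\bc\kappa/2-t$ with $t>0$. Then $X_1\le\beta^2(z_1+\sqrt\kappa z)^2/4t$. Letting $\zeta_0\to0$ and optimizing over $t$ gives
\[
\pp(s,M;U_{0,\kappa})\le\beta\sqrt{s(s+\kappa)}+\frac{\bc}2\kappa s .
\]
We may assume $M^2\le\rho s$, and $\kappa=0$ yields (2). If $\psi\le0$, then $\cD(0,\nu)\le0$. With $d=\sqrt{s^2+2s\kappa}$, the expression in \eqref{eq:Psi} is then at most $(\beta+|\bb|\rho/2)d+\bc d^2/4\le F_{\bar\beta}$.
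\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
(1) If $c_\pm=\infty$, only $a=0$ and $\nu=0$ contribute to $\Phi$.

(2) Take $L=L_0$ in Lemma~\ref{lem:hub}. By Jensen's inequality and $m(0,bx)\ge-\|\psi\|_\infty b^2x^2/2$, its right side is at least $-C(1+b^2)$. This proves the first claim. The second follows from Lemma~\ref{lem:ceiling}(2).

(3) The first claim is Lemma~\ref{lem:ceiling}(1). Take $t>L_0+1$ with $\pP_X([t,2t])>0$. Let $\chi$ be smooth, supported in $[t-1,2t+1]$, and equal to $1$ on $[t,2t]$. For $A>0$ and $W\sim N(0,1)$, let
\[
Y_v=\bb v+\beta W,\qquad g(y,w)=yw+\frac{\bc}2w^2+A\chi(w)\sin y .
\]
We have $\E\sin Y_0=0$ and $|\sin Y_v-\sin Y_0|\le|\bb v|$. The function $\chi$ is Lipschitz and vanishes near $0$. So Hypothesis~\ref{hyp:reg} holds with parameters $\bar\beta$ and $\psi\equiv\bc$, and \eqref{eq:coercive} holds as explained in Section~\ref{ex:quad}. Apply Lemma~\ref{lem:hub} with $b=1$ and $L=2t$. Restrict the integral to $[t,2t]$ when $\sin Y_0>0$, and to $[-L_0,L_0]$ otherwise. This gives
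\[
\sup\Phi\ge A\,\E(\sin Y_0)_+-C,
\]
with $C$ independent of $A$. Take $A$ large and use the lower bound in \eqref{eq:weak}. The same lower bound shows that $\sup\Phi\le F_{\bar\beta}$ for the Gaussian model, which proves the last assertion.\qed

\subsection{Proof of Theorem~\ref{thm:lad}}
Let $f$ be the density of $Y_0$, with $\sigma\ge1$. The model belongs to the class of Section~\ref{ex:lip}. The function $m(0,\cdot)$ is even, vanishes at $0$, and has second derivative $-2\gamma f$. Thus
\[
\psi\le0,\qquad \beta=\gamma,\qquad \bb=-\bc=2\gamma f(0),\qquad 1-\omega\le\sqrt{2\pi}f(0)\le1 .
\]
In particular $F_{\bar\beta}\le C_0\gamma$, with $C_0$ independent of $\sigma$ and $\gamma$.

\smallskip\noindent\emph{The free energy.}
Take $t\ge4(L_0+1)/\omega$ with $\pP_X([t,2t])>0$, and put $L=2t$. If $\sigma\ge2bL$, the event $\{Y_0\ge bL\}$ has probability at least $\omega/4$. On this event, $h(Y_0,bx)\ge\gamma bt$ for $x\in[t,2t]$. We always have $h(Y_0,bx)\ge-\gamma bL_0$ for $|x|\le L_0$. Lemma~\ref{lem:hub} gives
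\[
\sup\Psi\ge\gamma b-C_1(1+\gamma)-c_+b^2,
\]
with $C_1$ independent of $b,\sigma,\gamma$. Choose $b=C_0+C_1+1$. For $\sigma\ge2bL$ and $\gamma\ge C_1+c_+b^2+1$, we obtain $\sup\Psi\ge F_{\bar\beta}+1$. The first claim follows from \eqref{eq:weak} and Lemma~\ref{lem:ceiling}(1).

\smallskip\noindent\emph{Confinement.}
We check \eqref{eq:coercive} with $\alpha=1$. Constants may now depend on $\sigma$ and $\gamma$. Since $h(Y_0,u)\le\gamma(2|Y_0|-|u|)$, Jensen's inequality gives $\log\E e^{2\theta h(Y_0,u)}\le\theta(C-2\gamma|u|)$ for $\theta\le1$. This is at most $-\theta\gamma|u|$ when $|u|\ge C/\gamma$. For smaller $|u|$ we have $m(0,u)\le-cu^2$, and Hoeffding's lemma gives the bound $-2\theta cu^2+2\theta^2\gamma^2u^2$. So we can fix $\theta$ small, and then $c'>0$, such that $\log\E e^{2\theta h(Y_0,u)}\le-c'\phi(u)$ for all $u$. Hoeffding's lemma also gives $\log\E e^{-2\theta h(Y_0,-v)}\le Cv^2$. Now
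\[
h(Y_0+v,w)=h(Y_0,w-v)-h(Y_0,-v),\qquad \phi(w)\le4\phi(w-v)+4v^2,
\]
and \eqref{eq:coercive} follows from the Cauchy--Schwarz inequality.

\smallskip\noindent\emph{Localization.}
Under the additional assumption on the prior, Hypothesis~\ref{hyp:conf} therefore holds. By Lemma~\ref{lem:ceiling}(3), the good rate function $\sup\Psi-\Psi$ is at least $1$ on $\{a=0\}$. By compactness of its level sets, it is at least $1/2$ on the closed set $\{\|a\|_\infty\le\delta\}$, for some $\delta\in(0,1/2)$. The large deviation upper bound completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:bayes}}
By \eqref{eq:weak}, $\liminf_NN^{-1}\log Z_N\ge\sup\Phi\ge\sup\varphi_{\bar\beta}$. For the converse, let $E>\sup\varphi_{\bar\beta}$, and put $\eps_L=1/L+\int_{|x|>L}x^2d\pP_0$. Consider the decreasing compact sets
\[
\mathcal K_n=\big\{(S,M,a,t)\in\hat\cS:\ S,|M|\le\rho+1,\ \ t_L^++t_L^-\le\eps_L\text{ for }1\le L\le n\big\}.
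\]
A compatible point of $\bigcap_n\mathcal K_n$ has $\tau_\pm=0$. Hence $\hat\Psi<E$ on this intersection. Cover it by finitely many neighborhoods from Proposition~\ref{prop:upper}. Their union contains some $\mathcal K_n$. Define the deterministic set
\[
A_N=\{\bx:\ R_{1,1}\le\rho+1,\ \ T_L^++T_L^-\le\eps_L\text{ for }1\le L\le n\}.
\]
By the law of large numbers, eventually $\bx^0\in A_N$, and then $\hat\Gamma_N(A_N)\subset\mathcal K_n$. Therefore $\limsup_NN^{-1}\log Z_N(A_N)\le E$ almost surely.

Since $\pG_N$ is the conditional law of $\bx^0$ given $Y$, we have under the joint law
\[
\pP\big(\bx^0\in A_N,\ \pG_N(A_N)\le N^{-2}\big)=\E\big[\pG_N(A_N)\mathbf 1_{\pG_N(A_N)\le N^{-2}}\big]\le N^{-2}.
\]
By the Borel--Cantelli lemma, eventually $Z_N\le N^2Z_N(A_N)$. Let $E\downarrow\sup\varphi_{\bar\beta}$.\qed

\begin{thebibliography}{99}

\bibitem{AGH} F.~Augeri, A.~Guionnet and J.~Husson, \emph{Large deviations for the largest eigenvalue of sub-Gaussian matrices}, Comm. Math. Phys. \textbf{383} (2021).

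\bibitem{CCM} F.~Camilli, P.~Contucci and E.~Mingione, \emph{An inference problem in a mismatched setting: a spin-glass model with Mattis interaction}, SciPost Phys. \textbf{12} (2022), 125.

\bibitem{CH} P.~Carmona and Y.~Hu, \emph{Universality in Sherrington--Kirkpatrick's spin glass model}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{42} (2006).

\bibitem{CI} H.-B.~Chen and V.~Issa, \emph{Parisi formula and large deviations for mean-field spin glasses with Mattis interactions}, arXiv:2603.12033 (2026).

\bibitem{CS} W.-K.~Chen and A.~Sen, \emph{On $\ell_p$-Gaussian--Grothendieck problem}, Int. Math. Res. Not. (2023).

\bibitem{CDG} N.~A.~Cook, R.~Ducatez and A.~Guionnet, \emph{Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices}, arXiv:2302.14823 (2023).

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed., Springer, 1998.

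\bibitem{EGMRW} T.~van Erven, P.~Gr\"unwald, N.~Mehta, M.~Reid and R.~Williamson, \emph{Fast rates in statistical and online learning}, J. Mach. Learn. Res. \textbf{16} (2015).

\bibitem{GJK} C.~Grant, A.~Jagannath and J.~Ko, \emph{Pseudo-maximum likelihood theory for high-dimensional rank one inference}, arXiv:2503.01708 (2025).

\bibitem{GKKZ} A.~Guionnet, J.~Ko, F.~Krzakala and L.~Zdeborov\'a, \emph{Estimating rank-one matrices with mismatched prior and noise: universality and large deviations}, arXiv:2306.09283 (2023).

\bibitem{KXZ} F.~Krzakala, J.~Xu and L.~Zdeborov\'a, \emph{Mutual information in rank-one matrix estimation}, IEEE Information Theory Workshop, 2016.

\bibitem{LM} M.~Lelarge and L.~Miolane, \emph{Fundamental limits of symmetric low-rank matrix estimation}, Probab. Theory Related Fields \textbf{173} (2019).

\bibitem{LKZ} T.~Lesieur, F.~Krzakala and L.~Zdeborov\'a, \emph{Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications}, J. Stat. Mech. (2017), 073403.

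\bibitem{MP} J.-C.~Mourrat and D.~Panchenko, \emph{Extending the Parisi formula along a Hamilton--Jacobi equation}, Electron. J. Probab. \textbf{25} (2020).

\bibitem{Pan} D.~Panchenko, \emph{The Sherrington--Kirkpatrick model}, Springer, 2013.

\bibitem{PM} F.~Pourkamali and N.~Macris, \emph{Mismatched estimation of rank-one symmetric matrices under Gaussian noise}, arXiv:2107.08927 (2021).

\bibitem{Tal} M.~Talagrand, \emph{Mean field models for spin glasses, Volume II}, Springer, 2011.

\bibitem{Ver} R.~Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

\bibitem{ZR} W.~Zou and G.~Reeves, \emph{Gaussian comparison theorems for high-dimensional posterior inference}, arXiv:2609.15791 (2026).

\end{thebibliography}

\end{document}
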